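# The Price of Anonymity in Social Visibility Maximization Without a Trusted Server

Claude

*Autonomous unpublished manuscript*

***Abstract*—A requester in an online social network (OSN) of $U$ users wants $m$ new followers whose visible sets have the largest union. Zheng, Xie and Lui approximate this within nearly $1-1/e$ and rely on a trusted server for anonymity. We remove the trust and require each candidate's answers to be $\varepsilon$-differentially private with respect to each member of her visible set. We assume that $m^{-1/4}\le\varepsilon\le1$ and that $m$ is at most a small fixed power of $U$. Guarantees hold with probability $2/3$ and allow an additive loss of $U^{3/4}$. If all links are chosen at once, we prove that the optimal approximation factor is $\Theta(1+(m/\varepsilon^2)^{1/3}/\log U)$. If links are made in a fixed number $r$ of batches, each revealing the newly reached users, the optimal factor is $(m/\varepsilon^2)^{1/(r+2)}$ up to factors polylogarithmic in $U$. The upper bounds use one message per candidate and polynomial time. The lower bounds hold for all interactive protocols in which candidates talk only to the server, regardless of computing power.**

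***Index Terms*—Approximation algorithms, differential privacy, lower bounds, maximum coverage, social visibility.**

## I. Introduction

A new follower in an OSN brings her own audience with her. Zheng, Xie and Lui [1] ask how a *requester* should choose $m$ new followers to reach as many users as possible, when no candidate is willing to say who is in her audience. Their algorithm sends hashed sketches of the audiences to a trusted server and runs the greedy algorithm [2] on estimated marginal gains. The following examples show why this trust is hard to remove.

*Example 1:* A candidate returns the smallest hash values of the users in her audience. The server chose the hash function, so it can hash every user identifier and look for matches. Each returned value then names one member. More generally, accurate mergeable cardinality sketches are known to leak membership [3].

*Example 2:* Each candidate instead publishes the indicator vector of her audience, with every bit flipped independently with probability $1/3$. Memberships are now deniable, and the size of each audience can still be estimated well. But the requester also needs to know how audiences overlap. The number of chosen audiences that contain a given user is observed with noise of order $\sqrt m$, and she needs to know whether that number is zero.

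The protocol in Example 2 is only one possibility. The server could interact with the candidates for many rounds, and each answer could depend on an entire audience. The requester could also make a few links, see whom she has reached, and continue. This raises three questions. *(1) How much visibility must be given up for provable anonymity? (2) Can more elaborate queries reduce the loss? (3) How much does it help to link in several batches?*

We answer them for $m^{-1/4}\le\varepsilon\le1$ and quotas up to a small power of $U$, with success probability $2/3$ and additive slack $U^{3/4}$. Our contributions are:

- We determine the optimal factor for one batch up to constants: it is $\Theta(1+(m/\varepsilon^2)^{1/3}/\log U)$. In particular, a constant factor is possible exactly when $m=O(\varepsilon^2\log^3U)$.
- We determine the optimal exponent for every fixed number $r$ of batches: it is $1/(r+2)$. We also determine, to the same precision, the effect of allowing more links than the benchmark uses.
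- We give an algorithm that attains these bounds from the single message of Example 2, with the flip probability adjusted to $\varepsilon$. Thus interactive queries gain at most a constant factor for one batch, and at most a polylogarithmic factor for a fixed number of batches.

Section II gives the model and the main theorem. Section III presents the algorithm in terms of an oracle, which Section IV implements. Section V gives the lower bound. Section VI discusses related work and Section VII concludes. All proofs are in the Appendix. We write $\log$ for $\log_2$.

## II. Model & Problem Formulation

### A. The Social Visibility Model

We follow [1]. A user's *visible set* consists of the users who reach her in the follower graph within a given distance. The requester's current visible set is $V_0\subseteq[U]$. Linking a candidate $v$ makes the requester visible to a set $A_v\subseteq[U]$ of *viewers*. This set consists of $v$ and her visible set at the distance that remains after the new link. Only $v$ knows $A_v$.

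By [1, Lemma 1], linking a set $M$ of candidates gains

$$\Delta(M)=\Big|\bigcup_{v\in M}A_v\setminus V_0\Big|.$$

We write $\Delta(v\mid M)=\Delta(M\cup\{v\})-\Delta(M)$ and $\mathrm{OPT}=\max_{|M|\le m}\Delta(M)$.

### B. The Anonymity Model

We treat the requester and the untrusted server as one party, which knows $V_0$.

*Definition 1 (protocol):* The server exchanges finitely many messages with the candidates. They use independent private coins and talk only to the server. At $r$ moments of its choice, the server names a *batch* of candidates to link, and it then learns their sets. It may link at most $bm$ candidates in total, where $b\ge1$ is an integer.

*Remark:* The disclosure reflects [1, Definition 3], where a requester sees her new visible set after linking. Our algorithm uses only the union of the linked sets. The case $b=1$ is the problem of [1].

*Definition 2 ($\varepsilon$-anonymity):* Let $\sigma$ be a finite sequence of queries and answers. Let $\pi_v(\sigma\mid A)$ be the probability that $v$, holding $A$ and asked the queries in $\sigma$, gives the answers in $\sigma$. A protocol is *$\varepsilon$-anonymous* if

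$$\pi_v(\sigma\mid A)\le e^{\varepsilon}\pi_v(\sigma\mid A')$$

for all $v$, all $\sigma$, and all $A,A'$ that differ in one viewer.

*Remark:* This is differential privacy [4] for a single membership. Our lower bound therefore also applies to any stronger requirement. Protocols that use cryptographic assumptions or private channels between candidates are outside the model.

### C. The Visibility Maximization Problem

*Problem 1:* Call a protocol *$\alpha$-approximate* if, on every instance, its linked set $M$ satisfies

$$\Delta(M)\ge \mathrm{OPT}/\alpha-U^{3/4}$$

with probability at least $2/3$. Find the infimum $\alpha^*$ of all $\alpha\ge1$ for which an $\varepsilon$-anonymous $\alpha$-approximate protocol exists.

**Theorem 1:** Let $m^{-1/4}\le\varepsilon\le1$, and put

$$\Lambda=\Big(\frac{m}{\varepsilon^2b^r}\Big)^{1/(r+2)}.$$

(a) For every $r$ there are constants $C_r,U_r$ such that, if $U\ge U_r$ and $bm\le U^{1/(5r+20)}$, then

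$$\alpha^*\le C_r\Big(1+\frac{\Lambda}{(\log U)^{3/(r+2)}}\Big).$$

The protocol uses one message per candidate and polynomially many arithmetic operations.

(b) There are absolute constants $C,U_0$ such that, if $U\ge U_0$ and $m\le U^{1/3}$, then

$$\alpha^*\ge\frac{\Lambda}{(C\log U)^r}.$$

**Corollary 1:** Let $r=1$, $m^{-1/4}\le\varepsilon\le1$ and $bm\le U^{1/25}$. For large $U$,

$$\alpha^*=\Theta\Big(1+\frac{1}{\log U}\Big(\frac{m}{\varepsilon^2b}\Big)^{1/3}\Big).$$

*Remark:* (1) In this range, one batch matches the best $m$ links up to a constant factor exactly when its quota is $\Omega(m+m^2/(\varepsilon^2\log^3U))$. (2) For $b=1$ and $U^{\Omega(1)}\le m\le U^{1/3}$, part (b) shows that a constant factor needs $\Omega(\sqrt{\log U/\log\log U})$ batches. (3) The hard instances use only one-hop audiences and have $\mathrm{OPT}=\Omega(U)$.

## III. Algorithmic Framework

### A. Design of the Algorithmic Framework

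For a set $P$ of candidates, let $X_u(P)$ be the number of $v\in P$ with $u\in A_v$. Greedy selection needs to know whether $X_u(P)=0$. We use an oracle that only distinguishes small counts from large ones, at some scale $B$.

*Definition 3 (score oracle):* A *$B$-weight* is a function $\omega:\{0,1,2,\dots\}\to[0,1]$ such that

$$\omega(0)=1,\qquad \omega(x)\ge\tfrac1{25}\ \ (x\le B),\qquad \omega(x)\le (B/x)^2\ \ (x\ge1).$$

A *$(B,N,\beta)$-oracle* has a fixed $B$-weight $\omega$ and returns the following quantities within $\pm\beta$:

1. $\mathrm{score}(v,P)=\sum_{u\in A_v\setminus V_0}\omega(X_u(P))$, for any $|P|<N$ and $v\notin P$;
2. $\Delta(v\mid M)$, where $M$ is the set linked so far and $|M|\le N$.

Algorithm 1 builds a pool much larger than the quota and links random members of it. After each batch it discards the members who have little left to offer.

**Algorithm 1: PoolPrune**

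*Input:* an integer $a\ge1$. Set $g=ab$, $N=mg^r$, $B=ag^r$ and $k=\lfloor bm/(r+1)\rfloor$. Add $N$ dummy candidates with empty sets, and use a $(B,N,\beta)$-oracle.

1. Start with $P=\emptyset$. Repeat $N$ times: add the candidate $v\notin P$ with the largest estimated $\mathrm{score}(v,P)$. Let $P_1=P$.
2. For $i=1,\dots,r$:
   - Draw $k$ independent uniform members of $P_i$ and link them. If $i=1$, also link the candidate with the largest estimated $\Delta(v\mid\emptyset)$. Let $M_i$ be the set linked so far.
   - If $i<r$, let $P_{i+1}$ consist of the $|P_i|/g$ members of $P_i$ with the largest estimated $\Delta(v\mid M_i)$.
3. Return $M=M_r$.

The algorithm makes at most $rk+1\le bm$ links.

### B. Theoretical Guarantee

**Lemma 1:** Let $B\ge1$, let $P$ be the pool built in Step 1, and put $\Phi=\sum_{u\notin V_0}\min\{X_u(P)/B,1\}$. Every set $K$ of at most $m$ candidates satisfies

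$$\Delta(K\setminus P)\le(1+75mB/N)\,\Phi+50m\beta .$$

**Theorem 2:** With probability at least $0.85$, Algorithm 1 achieves

$$\Delta(M)\ge\frac{\mathrm{OPT}}{O(r^2a)}-m\beta .$$

*Remark:* Section IV provides the scale $B\approx\sqrt N/(\varepsilon\log^{3/2}U)$. The loss $mB/N$ in Lemma 1 therefore *decreases* as the pool grows. On the other hand, $r$ batches can only handle a pool of size $m(ab)^r$ at a loss of order $a$. Balancing the two losses gives the exponent $1/(r+2)$.

For small quotas, the pool itself can be linked.

**Proposition 1:** Run Step 1 with a $(B,m,\beta)$-oracle, for any $B>0$, and with $N=m$. Then

$$\Delta(P)\ge\frac{(1-1/e)\mathrm{OPT}-2m\beta}{1+2\min\{B,B^2\}}.$$

*Remark:* With the oracle of Section IV, the ratio tends to $1-1/e$ when $m=o(\varepsilon^2\log^3U)$. For large $m$, this direct use of greedy only gives a bound with exponent $1/2$.

## IV. Query Oracle Design

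### A. Key Idea of Query Oracle Design

Let $x_{v,u}$ be the indicator of $u\in A_v$. Candidate $v$ publishes bits $y_{v,u}$, obtained by flipping each $x_{v,u}$ independently with probability $1/(1+e^\varepsilon)$. This is *randomized response* [5], and it is $\varepsilon$-anonymous. The server simulates it for the dummies. The variable

$$\hat x_{v,u}=\frac{(e^\varepsilon+1)y_{v,u}-1}{e^\varepsilon-1}$$

has mean $x_{v,u}$ and variance $e^\varepsilon/(e^\varepsilon-1)^2\le\varepsilon^{-2}$.

Products of these variables estimate $e^{-\lambda X_u(P)}$ with moderate variance when $\lambda$ is small. We therefore build the weight from such exponentials.

**Lemma 2:** Let $d\ge1$ be an integer, $B>0$ and $\lambda=1/(Bd^2)$. There is a $B$-weight of the form $\omega(x)=\sum_{j=1}^{2d}c_je^{-\lambda jx}$ with $\sum_j|c_j|\le81^d$.

### B. Estimating the Scores

Fix $d=\lceil(\log U)/100\rceil$, and put

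$$V=2\cdot600^{2d}/\varepsilon^2,\qquad L=(N+1)\ln(2U+1)+6,\qquad T=\sqrt{UV/L}.$$

To estimate $\mathrm{score}(v,P)$, compute

$$Z_u=\hat x_{v,u}\sum_{j=1}^{2d}c_j\prod_{w\in P}\big(1-(1-e^{-\lambda j})\hat x_{w,u}\big)$$

for each $u\notin V_0$. Clip each $Z_u$ to $[-T,T]$ and add the results. To estimate $\Delta(v\mid M)$, do the same with $Z_u=\hat x_{v,u}$, over the users $u$ whom the requester has not yet reached.

**Theorem 3:** Suppose that $\varepsilon\le1$, that there are at most $2U$ candidates including dummies, and that $B^2\ge N/(\varepsilon^2d^3)$. With probability at least $0.99$, these estimates form a $(B,N,\beta)$-oracle with

$$\beta=O\big(U^{0.6}\sqrt{N\log U}/\varepsilon\big).$$

*Remark:* The estimates are accurate for all queries simultaneously, so one published message serves the whole adaptive algorithm.

## V. Lower Bound

### A. Key Idea of the Lower Bound

We show that an anonymous protocol essentially learns only low-order moments of the distribution of viewers. We then arrange the candidates in a tree and hide one valuable leaf. Each internal node on the path to this leaf has a small shared audience. Its distribution is chosen so that the low-order moments do not reveal the next node on the path. With probability about $1/2$, each batch then advances the protocol by at most one level.

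### B. What a Protocol Learns About One Viewer

The *row* of a viewer $u$ is the vector $x=(x_{v,u})_v$.

**Lemma 3:** Fix all memberships except the row $x$ of one viewer. The transcript of an $\varepsilon$-anonymous protocol can be generated from the randomized response of $x$ and the exact bits $x_v$ of the candidates as they are linked.

*Definition 4 (test):* An *$(n,q)$-test* is a randomized procedure that receives the randomized response of $x\in\{0,1\}^n$. It then adaptively reads at most $q$ bits of $x$, and accepts or rejects. For $f\in[0,1]^n$, let $\varphi(f)$ be its acceptance probability when the bits $x_v$ are independent with means $f_v$.

**Lemma 4:** Let $\varepsilon\le1$, let $t\ge1$ be an integer, and let $p>0$ satisfy

$$p\le\tfrac1{16},\qquad \varepsilon^2np^2\le\tfrac t{64},\qquad qp\le\tfrac t{192}.\tag{1}$$

For every $(n,q)$-test, some polynomial of degree at most $t$ is within $2^{-t}$ of $\varphi$ on $[0,p]^n$.

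### C. The Hard Instance

Put $t=\lceil3\log U\rceil$ and $h=\lfloor\Lambda/(128t)^r\rfloor$, and suppose that $h\ge12r$. Define

$$p_i=\frac{h(4t^2)^{r-i}}m\ \ (0\le i<r),\qquad q_0=0,\qquad q_i=\frac t{192p_i}\ \ (0<i<r),\qquad q_r=\frac mh .$$

The numbers $g_i=2rbm/q_i$, for $1\le i\le r$, are integers. Take a tree of depth $r$ in which each node at depth $i-1$ has $g_i$ children and each leaf holds $m$ candidates. We identify a node with the set of candidates below it.

A *profile* is a vector $f$ of probabilities, one for each candidate. A viewer with profile $f$ follows each candidate $v$ independently with probability $f_v$. For measures on profiles, write $\mu\equiv\mu'$ if they give the same integral to every polynomial of degree at most $t$. Let $\delta_0$ be the point mass at the zero profile.

We use the following classical differentiation formula, which is verified in the Appendix. There are $s_0,\dots,s_t\in[0,1]$ and nonzero reals $w_0,\dots,w_t$ such that

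$$H'(0)=\sum_lw_lH(s_l)\quad\text{whenever }\deg H\le t,\qquad \sum_l|w_l|=2t^2.\tag{2}$$

We now define a distribution $C_G$ on profiles for each node $G$. For a leaf, $C_G$ is the point mass at $\frac1m\mathbf 1_G$. Now let $G$ have depth $i-1$, where $1\le i\le r$. Put $\eta_i=1$ for $i<r$ and $\eta_r=h$. Sample from $C_G$ as follows.

1. Choose $l$ with probability $|w_l|/(2t^2)$.
2. Choose an independent fair bit $\xi_{G'}$ for each child $G'$.
3. For each child $G'$ with $\xi_{G'}=1$, draw $4t^2\eta_i$ independent profiles from $C_{G'}$. Keep each one independently with probability $s_l$.
4. Output the sum of the kept profiles.

The output vanishes outside $G$. Since siblings are disjoint, its entries are at most $p_{i-1}$. The Appendix checks that $p_0\le1/16$, so the output is a profile.

For a child $G'$, the sign $\chi_{G'}=\operatorname{sgn}(w_l)(2\xi_{G'}-1)$ is uniform on $\{\pm1\}$. Let $C_{G,G'}$ be the law of the output conditioned on $\chi_{G'}=-1$.

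**Lemma 5:** For every node $G$ at depth $i-1$ and every child $G'$,

$$C_G+\eta_i\delta_0\ \equiv\ C_{G,G'}+\eta_iC_{G'} .$$

*Remark:* The left side does not depend on $G'$. So a new audience can be planted under any child, and concealed by a change to the parent's audience.

Choose a uniformly random path $G_0\supset G_1\supset\dots\supset G_r$ from the root to a leaf. Create $\lfloor U/2\rfloor$ viewers, distinct from the candidates, with independent profiles drawn from

$$\Pi_r=\frac1{r+h}\Big(\sum_{j=1}^rC_{G_{j-1},G_j}+h\,C_{G_r}\Big).$$

There are no other edges, and the requester is isolated. All edges and new links have length $1$, and the visibility threshold is $2$. Thus $A_v$ consists of $v$ and her followers.

**Theorem 4:** Suppose that $m^{-1/4}\le\varepsilon\le1$, $m\le U^{1/3}$ and $h\ge12r$, and that $U$ exceeds an absolute constant. On this random instance, every $\varepsilon$-anonymous protocol satisfies

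$$\Delta(M)+U^{3/4}\le\frac{12r}h\,\mathrm{OPT}$$

with probability at least $0.4$.

## VI. Related Work

**Application perspective.** The visibility problem comes from [1]. With a trusted curator, private maximum coverage can be approximated within $1-1/e$ up to a small additive error [6]; see [7] for an edge-private version. Liu, Rahimian and Yu [8] study private seeding from sampled cascades. Their local algorithm, which combines greedy selection with randomized response, is the closest predecessor of ours.

Without a curator, McGregor et al. [9] prove additive lower bounds for two-party inner products. Private mergeable sketches for union sizes appear in [10], [11]. We are not aware of an earlier tight approximation factor for selecting sets held privately by different parties.

**Methodology perspective.** Estimating a union from randomized responses is an instance of noisy population recovery. At constant noise and accuracy, that problem needs $\exp(\Theta(m^{1/3}))$ samples [12], [13]. This suggests the threshold $m\approx\log^3U$, and our use of polynomial and complex-analytic estimates follows those works. What is new here is the optimal factor for *selection* beyond that threshold, and its dependence on the number of batches.

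Lemma 3 is the known simulation of private mechanisms by randomized response [14], [15], applied to one viewer at a time. Moment matching through Chebyshev polynomials is standard [16], and moment matching has been used for distributed private counting [17]. Step 2 of Algorithm 1 adapts sample-and-prune [18]. Nested hard instances for round lower bounds appear in [19], [20], where the constraints are communication and the adaptivity of value queries.

## VII. Conclusion

For $m^{-1/4}\le\varepsilon\le1$ and quotas up to a small power of $U$, we determined the cost of removing the trusted server from visibility maximization, allowing additive slack $U^{3/4}$. The result is tight up to constants for one batch, and tight in the exponent for every fixed number of batches. For $r\ge2$, the exact power of $\log U$ remains open. Our bounds concern success with probability $2/3$, and we do not determine the best ratio in expectation.

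## Appendix: Proofs

We use the standard Chernoff, Bernstein and Efron–Stein inequalities [21].

### Proof of Lemma 1

Let $W(x)=\sum_{j<x}\omega(j)$. Comparing the sum with the integral of $\min\{1,(B/x)^2\}$ gives $W(x)\le\min\{x,1+2B\}$. The true scores of the $N$ selected candidates telescope to

$$\sum_{u\notin V_0}W(X_u(P))\le3B\Phi .$$

At most $\Phi$ viewers outside $V_0$ have $X_u(P)>B$. Let $\ell$ be the number of other viewers outside $V_0$ covered by $K\setminus P$. Each has weight at least $1/25$ at every step, since counts only increase. So at every step some member of $K\setminus P$ has score at least $\ell/(25m)$, unless $\ell=0$. The selected candidate has score at least $\ell/(25m)-2\beta$.

Summing over the steps gives $\ell\le75mB\Phi/N+50m\beta$. Finally, $\Delta(K\setminus P)\le\Phi+\ell$. ∎

### Proof of Theorem 2

Let $s=\max_v\Delta(v\mid\emptyset)$ and $\Gamma=\Delta(M)+2\beta$. The extra link in the first batch ensures that $s\le\Gamma$. If $m<100r^2a$, then $\mathrm{OPT}\le ms\le100r^2a\Gamma$, and we are done. Assume that $m\ge100r^2a$, so that $k\ge bm/(4r)$.

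*Sampling.* Condition on the history before batch $i$. Let $Y_i$ be the value of $\Delta$ on the $k$ draws of that batch alone. Deleting one draw lowers $Y_i$ by at most $s$, and these $k$ decreases sum to at most $Y_i$. The Efron–Stein inequality gives $\operatorname{Var}Y_i\le s\,\mathbb EY_i$.

If $\mathbb EY_i>80s$, Chebyshev's inequality shows that $Y_i\ge\mathbb EY_i/2$ with probability at least $0.95$. In either case, $\mathbb EY_i\le80\Gamma$ with probability at least $0.95$. We use this for $i=1$ and $i=r$.

A viewer $u$ is covered by the draws of batch $i$ with probability at least $\frac12\min\{kX_u(P_i)/|P_i|,1\}$. We have $kB/N=ka/m\ge1/(4r)$ and $1\ge k/|P_r|\ge1/(4ra)$. Hence $\mathbb EY_1\ge\Phi/(8r)$ and $\mathbb EY_r\ge\Delta(P_r)/(8ra)$. It follows that

$$\Phi\le640r\Gamma,\qquad \Delta(P_r)\le640ra\Gamma.\tag{3}$$

*Pruning.* Fix $i<r$. Let $\theta_i$ be the $|P_{i+1}|$-th largest value of $\Delta(v\mid M_i)$ over $v\in P_i$. Expose the draws of batch $i$ one at a time. Call a draw *good* if it is among the $|P_{i+1}|$ members of $P_i$ with the largest true marginal gains at that moment, with ties broken in a fixed order.

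Each draw is good with conditional probability $1/g$. Each good draw gains at least $\theta_i$, because marginal gains only decrease. Since $k/g\ge m/(4ra)\ge25r$, there are at least $k/(2g)$ good draws except with probability $e^{-25r/8}$. Thus, except with total probability $re^{-25r/8}<0.05$,

$$m\theta_i\le8ra\,\Delta(M)\qquad\text{for all }i<r.\tag{4}$$

A candidate $v$ discarded after batch $i$ has an estimate no larger than those of $|P_{i+1}|$ others. Therefore $\Delta(v\mid M)\le\Delta(v\mid M_i)\le\theta_i+2\beta$.

*Conclusion.* For an optimal set $K$,

$$\mathrm{OPT}\le\Delta(K\setminus P_1)+\Delta(P_r)+\Delta(M)+\sum_{v\in K\cap(P_1\setminus P_r)}\Delta(v\mid M).$$

Apply Lemma 1 with $mB/N=a$, and then (3) and (4). The right side is $O(ra\Gamma+m\beta)$. The total failure probability is at most $0.15$. ∎

### Proof of Proposition 1

Let $P^{j}$ be the pool after $j$ steps, and let $F_j=\sum_{u\notin V_0}W(X_u(P^j))$. Since $\omega(0)=1$ and $\omega\ge0$, we have $F_j\ge\Delta(P^j)$ and $\mathrm{score}(v,P^j)\ge\Delta(v\mid P^j)$. Hence

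$$F_{j+1}-F_j\ge(\mathrm{OPT}-F_j)/m-2\beta,$$

which gives $F_m\ge(1-1/e)\mathrm{OPT}-2m\beta$. Also $\sum_{x\ge1}\omega(x)\le2\min\{B,B^2\}$, so $F_m\le(1+2\min\{B,B^2\})\Delta(P)$. ∎

### Proof of Lemma 2

Put $y=e^{-\lambda x}=\cos^2\theta$ with $\theta\in[0,\pi/2)$, and define

$$J=\frac{\sin d\theta}{d\sin\theta}=\frac1d\sum_{j=0}^{d-1}\cos\big((d-1-2j)\theta\big),\qquad \omega(x)=yJ^4 .$$

Then $0\le\omega\le1$ and $\omega(0)=1$.

We have $dJ=S_{d-1}(\cos\theta)$, where $S_0=1$, $S_1(z)=2z$ and $S_{j+1}=2zS_j-S_{j-1}$. Each $S_j$ is even or odd and has degree $j$. Its coefficients have absolute sum at most $3^j$. So $\omega$ is a polynomial in $y$ of degree less than $2d$, with no constant term and with absolute coefficient sum at most $81^d$.

For $x\ge1$,

$$\omega(x)\le\frac{y}{d^4(1-y)^2}=\frac1{4d^4\sinh^2(\lambda x/2)}\le\frac{B^2}{x^2}.$$

For $x\le B$, we have $y\ge1/e$ and $\sin^2\theta\le\lambda x\le d^{-2}$, so $\theta\le\pi/(2d)$. The bound $\cos z\ge1-z^2/2$ gives $J\ge1-d^2\theta^2/6>0.58$. Thus $\omega(x)\ge0.58^4/e>1/25$. ∎

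### Proof of Theorem 3

Fix a score query $(v,P)$. By independence, $\mathbb EZ_u=x_{v,u}\,\omega(X_u(P))$. We have $\mathbb E\hat x^2\le2/\varepsilon^2$, and $\mathbb E(1-z\hat x)^2\le1+z^2/\varepsilon^2$ for $z\in[0,1]$. Since $1-e^{-\lambda j}\le2d\lambda$, the triangle inequality in $L^2$ gives

$$\sqrt{\mathbb EZ_u^2}\le\frac{\sqrt2}\varepsilon\,81^d\exp\Big(\frac{2d^2\lambda^2N}{\varepsilon^2}\Big)\le\frac{\sqrt2}\varepsilon(81e^2)^d\le\sqrt V .$$

The middle inequality uses $B^2\ge N/(\varepsilon^2d^3)$. For a fixed query $(v,M)$ of the second kind, the sum runs over a fixed set of viewers. Its terms are also unbiased and have second moment at most $V$.

Clipping changes each mean by at most $V/T$. The terms are independent across viewers. By Bernstein's inequality, the error of one estimate is at most

$$UV/T+\sqrt{2UVL}+\tfrac43TL\le4\sqrt{UVL}$$

except with probability $2e^{-L}$. There are at most $2(2U+1)^{N+1}$ possible queries, so the total failure probability is at most $4e^{-6}<0.01$. Finally, $600^d\le600\,U^{0.1}$. ∎

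### Proof of Theorem 1(a)

Take $a=\lceil(m/(\varepsilon^2b^rd^3))^{1/(r+2)}\rceil$. Then $B^2/N=a^{r+2}b^r/m\ge1/(\varepsilon^2d^3)$.

Since $\varepsilon\ge m^{-1/4}$, we have $a\le m$, and so $N\le(bm)^{r+1}\le U$. Theorem 3 therefore applies, and

$$m\beta=O\big((bm)^{(r+4)/2}U^{0.6}\sqrt{\log U}\big)=O\big(U^{0.7}\sqrt{\log U}\big).$$

This is at most $U^{3/4}$ for large $U$. The draws in Algorithm 1 are independent of the published bits. So Theorem 2 gives the claim with probability at least $0.84$. ∎

### Proof of Lemma 3

For a candidate $v$, let $\pi(\sigma\mid0)$ and $\pi(\sigma\mid1)$ be her answer probabilities for the two values of $x_v$. Define

$$\pi'(\sigma\mid y)=\frac{e^\varepsilon\pi(\sigma\mid y)-\pi(\sigma\mid1-y)}{e^\varepsilon-1}.$$

This is nonnegative by anonymity, and it equals $1$ on the empty sequence. Summing it over the next answer recovers its value on the preceding sequence, because the same is true of $\pi$. So $\pi'(\cdot\mid y)$ is a valid answering strategy.

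If $y$ is the randomized response of $x_v$, direct substitution gives $\mathbb E_y\pi'(\sigma\mid y)=\pi(\sigma\mid x_v)$. The probability of a transcript is a product of the server's factors, one such factor for each candidate, and the indicator that the disclosed sets are correct. Replacing each candidate's strategy by $\pi'(\cdot\mid y_v)$ therefore preserves this probability. ∎

### Proof of Lemma 4

The function $\varphi$ is a polynomial. We first bound it at complex points with $|f_v|\le\rho$, where $\rho=4p\le1/4$. By averaging, we may fix the coins of the test.

Let $R(y\mid x)$ be the randomized-response channel, and let $\gamma_y=R(y\mid1)/R(y\mid0)=e^{\pm\varepsilon}$. For a bit with mean $z$, the probability of response $y$ and the posterior probability of $1$ are

$$R_z(y)=R(y\mid0)\big(1+z(\gamma_y-1)\big),\qquad \frac{z\gamma_y}{1+z(\gamma_y-1)} .$$

Extend these formulas to complex $|z|\le\rho$. The denominator has modulus at least $1/2$. So the two posterior probabilities have moduli summing to at most $1+12\rho$. Since $\sum_yR(y\mid0)(\gamma_y-1)=0$, the Cauchy–Schwarz inequality gives

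$$\sum_y|R_z(y)|\le\sqrt{1+\rho^2(e^\varepsilon+e^{-\varepsilon}-2)}\le e^{\varepsilon^2\rho^2}.$$

For each vector of responses, the test is a decision tree of depth at most $q$. Its acceptance probability is a sum, over the accepting leaves, of products of posterior probabilities. That sum has modulus at most $(1+12\rho)^q$. Summing over the responses and using (1),

$$|\varphi(f)|\le\exp(\varepsilon^2n\rho^2+12q\rho)\le e^{t/2}.$$

Now fix $f\in[0,p]^n$ and apply Cauchy's estimate to $z\mapsto\varphi(zf)$ on $|z|=4$. The homogeneous part of $\varphi$ of degree $j$ has modulus at most $e^{t/2}4^{-j}$ at $f$. The parts with $j>t$ therefore contribute at most $2^{-t}$ in total. ∎

### Proof of (2) and Lemma 5

Let $s_l=(1-\cos(\pi l/t))/2$. Let $w_l$ be the derivative at $s_0=0$ of the $l$-th Lagrange basis polynomial for these nodes. This gives the identity in (2), and $w_l$ has sign $(-1)^{l-1}$. The degree-$t$ polynomial defined by $H((1-\cos\theta)/2)=-\cos t\theta$ has $H(s_l)=(-1)^{l-1}$ and $H'(0)=2t^2$. Hence $\sum_l|w_l|=2t^2$.

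For Lemma 5, let $Q$ be a polynomial of degree at most $t$. Write $\mu[Q]$ for its integral against a measure $\mu$. Fix the bits $\xi$, and let $H_\xi(s)$ be the mean of $Q$ at the output when profiles are kept with probability $s$.

Given the drawn profiles, $Q$ at the output has degree at most $t$ in the independent indicators of being kept. So $H_\xi$ is a polynomial of degree at most $t$. Only outcomes with at most one kept profile contribute to its derivative at $0$, and thus

$$H_\xi'(0)=4t^2\eta_i\sum_{G''}\xi_{G''}\big(C_{G''}[Q]-Q(0)\big),$$

where $G''$ ranges over the children of $G$.

Conditioning on $\chi_{G'}=-1$ is the same as reweighting by $1-\chi_{G'}$. By (2),

$$C_G[Q]-C_{G,G'}[Q]=\frac1{2t^2}\,\mathbb E_\xi\big[(2\xi_{G'}-1)H_\xi'(0)\big].$$

The expectation of $(2\xi_{G'}-1)\xi_{G''}$ is $1/2$ if $G''=G'$, and $0$ otherwise. So the right side equals $\eta_i(C_{G'}[Q]-Q(0))$. ∎

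### Proof of Theorem 4

*Parameters.* The assumption on $\varepsilon$ gives $\Lambda^2\le m$. Hence $h\le\sqrt m$ and $h(128t)^{2r}\le m$, so $p_0\le1/16$. The number of candidates is

$$n=m\prod_ig_i\le m\,(384rbh)^r(4t^2)^{r(r-1)/2}\,t^{-(r-1)}.$$

Using $r\le2^{r-1}$, we obtain

$$\frac{64\varepsilon^2np_0^2}t\le2^{2r^2+11r+6}\,t^{r(r+2)}\Big(\frac h\Lambda\Big)^{r+2}\le\Big(\frac{(128t)^rh}\Lambda\Big)^{r+2}\le1.$$

So (1) holds with parameters $(|G_i|,q_i,p_i)$ for every $0\le i<r$. Since $p_0\ge4t^2/m$, we also get $n\le m^2/(1024\varepsilon^2)\le U/1024$. The instance therefore fits in a network of $U$ users.

*Comparison distributions.* For $0\le i<r$, define

$$\Pi_i=\frac1{r+h}\Big(\sum_{j=1}^iC_{G_{j-1},G_j}+C_{G_i}+(r-i-1+h)\delta_0\Big).$$

This depends on the path only through $G_i$. Repeated use of Lemma 5 gives $\Pi_i\equiv\Pi_r$. The signed measure $\Pi_r-\Pi_i$ has total absolute mass at most $2$. It is supported on profiles that vanish outside $G_i$ and have entries at most $p_i$.

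*One level per batch.* Let $E_i$ be the event that at most $q_i$ candidates named in the first $i$ batches lie in $G_i$. The event $E_0$ always holds.

Fix $1\le i\le r$, fix the path, and consider the following experiment. Run the protocol until it names batch $i$. If an earlier batch would raise the number of linked candidates in $G_{i-1}$ above $q_{i-1}$, reject before that batch is disclosed. Otherwise, accept if $E_i$ fails. The experiment accepts exactly on $E_{i-1}\setminus E_i$.

Change the viewers' profile distribution from $\Pi_r$ to $\Pi_{i-1}$, one viewer at a time. Condition on all other rows. Only profiles that vanish outside $G_{i-1}$ contribute to the change. On those profiles, Lemma 3 shows that the experiment is a $(|G_{i-1}|,q_{i-1})$-test.

By Lemma 4 and $\Pi_r\equiv\Pi_{i-1}$, each replacement changes the acceptance probability by at most $2\cdot2^{-t}$. The total change is at most $U^{-2}$.

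Under $\Pi_{i-1}$, and given $G_{i-1}$, the run and its rejection rule are independent of the uniformly random child $G_i$. The expected number of named candidates in $G_i$ is therefore at most $bm/g_i$. By Markov's inequality, the experiment accepts with probability at most $bm/(g_iq_i)=1/(2r)$. Summing over $i$ shows that, on the real instance,

$$\Pr[E_r\text{ fails}]\le\tfrac12+rU^{-2}.$$

*The gain.* Put $Y=\lfloor U/2\rfloor/(r+h)$. Since $r\le h\le U^{1/6}$, we have $Y\ge U/(5h)\ge U^{5/6}/5$. Call a viewer *special* if her profile came from the component $C_{G_r}$ of $\Pi_r$. By Chernoff bounds, the following all hold with probability $1-o(1)$:

- At most $2rY$ viewers are not special.
- Each candidate in $G_r$ has at most $2Yh/m$ special followers.
- The $m$ candidates in $G_r$ together have at least $hY/2$ special followers.

Indeed, the respective means are $rY$, $Yh/m$ and at least $(1-1/e)hY$, and each is $\Omega(U^{2/3})$.

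Special viewers follow nobody outside $G_r$. On $E_r$, the protocol therefore reaches at most $2Y$ of them. It also reaches at most $2rY$ other viewers and the linked candidates themselves. These number at most $bm\le n/h\le Y$.

For large $U$ we have $U^{3/4}\le Y$, so

$$\Delta(M)+U^{3/4}\le(2r+4)Y\le6rY,\qquad \mathrm{OPT}\ge hY/2.$$

All of this holds with probability at least $1/2-o(1)$. ∎

### Proof of Theorem 1(b)

Suppose that $h\ge12r$ and $\alpha<h/(12r)$. By Theorem 4, every $\varepsilon$-anonymous protocol fails the guarantee of Problem 1 with probability at least $0.4$ on some fixed instance. Hence $\alpha^*\ge h/(12r)$.

If $h<12r$, we use $\alpha^*\ge1$. In both cases,

$$\alpha^*\ge\frac{\Lambda}{24r(128t)^r}\ge\frac\Lambda{(C\log U)^r}$$

for an absolute constant $C$. Corollary 1 follows by setting $r=1$ in both parts of Theorem 1. ∎

## References

[1] S. Zheng, H. Xie, and J. C. S. Lui, "Optimizing social visibility in OSNs with anonymity guarantees: Efficient algorithms and applications," *IEEE Trans. Netw. Sci. Eng.*, 2022, doi: 10.1109/TNSE.2022.3159672.

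[2] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, vol. 14, 1978.

[3] D. Desfontaines, A. Lochbihler, and D. Basin, "Cardinality estimators do not preserve privacy," *Proc. Privacy Enhancing Technol.*, 2019.

[4] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.

[5] S. L. Warner, "Randomized response: A survey technique for eliminating evasive answer bias," *J. Amer. Statist. Assoc.*, vol. 60, 1965.

[6] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar, "Differentially private combinatorial optimization," in *Proc. SODA*, 2010.

[7] L. Dhulipala and G. Z. Li, "Fine-grained privacy guarantees for coverage problems," arXiv:2403.03337.

[8] Y. Liu, M. A. Rahimian, and F.-Y. Yu, "Seeding with differentially private network information," arXiv:2305.16590.

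[9] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan, "The limits of two-party differential privacy," in *Proc. FOCS*, 2010.

[10] R. Pagh and N. M. Stausholm, "Efficient differentially private $F_0$ linear sketching," in *Proc. ICDT*, 2021.

[11] J. Hehir, D. Ting, and G. Cormode, "Sketch-Flip-Merge: Mergeable sketches for private distinct counting," in *Proc. ICML*, 2023.

[12] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," in *Proc. COLT*, 2017.

[13] A. De, R. O'Donnell, and R. A. Servedio, "Sharp bounds for population recovery," *Theory Comput.*, vol. 16, 2020.

[14] P. Kairouz, S. Oh, and P. Viswanath, "Differentially private multi-party computation: Optimality of non-interactive randomized response," arXiv:1407.1546.

[15] S. Vadhan and T. Wang, "Concurrent composition of differential privacy," in *Proc. TCC*, 2021.

[16] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, 2019.

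[17] L. Chen, B. Ghazi, R. Kumar, and P. Manurangsi, "On distributed differential privacy and counting distinct elements," in *Proc. ITCS*, 2021.

[18] R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani, "Fast greedy algorithms in MapReduce and streaming," in *Proc. SPAA*, 2013.

[19] S. Assadi and S. Khanna, "Tight bounds on the round complexity of the distributed maximum coverage problem," in *Proc. SODA*, 2018.

[20] E. Balkanski and Y. Singer, "The adaptive complexity of maximizing a submodular function," in *Proc. STOC*, 2018.

[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford Univ. Press, 2013.
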